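# Contagion around a Circle: A Short Proof of Ellison's Manipulation Theorem

Claude

*Autonomous unpublished manuscript*

Ellison (1997) showed that one sufficiently patient rational player will try to move a randomly matched population of myopic learners away from an inefficient, risk dominated equilibrium of a 2×2 coordination game. This paper gives a short proof under his three assumptions on learning, with all pairings of the population taken to be possible, as in his argument. The proof follows a single periodic sequence of matches. A short proof of a converse for fictitious play is also given, and the role of the matching assumption is examined. *Journal of Economic Literature* Classification Number: C7.

## 1. INTRODUCTION

Models of learning in games usually assume that players make no effort to teach their opponents, and the usual defense is that one member of a large population has little influence on the rest.[1] Ellison (1997) found a limit to this defense. When players learn only from their own encounters, a lesson given to one of them can be passed on to all. His manipulation theorem (his Proposition 2) shows that a sufficiently patient player will try to exploit this when the population starts at an equilibrium which is both inefficient and risk dominated. The learning rules need only be monotonic, be asymptotically majoritarian, and induce pure strategy convergence.

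The purpose of this paper is to simplify the proof. The original argument, which is the only one I know of, has the rational player convert two opponents and then stop. A separate claim shows that two converts can carry the population. It is proved by induction on the size of the converted group, and each step needs new matchings and two waiting times, one to secure the old converts and one to recruit new ones.

All of this can be avoided by choosing the stopping date last. Seat the players around a circle, let each meet his two neighbors in turn, and imagine that the rational player never stops. Each player is then converted, and kept converted, by the one before him. Once everybody is converted the rational player is no longer needed, and the finitely many matches which have taken place have positive probability.

Several ingredients are borrowed. The manipulating strategy, the final comparison of payoffs, and the idea of converting a player by meeting him every second period are from Ellison (1997). The spread of a risk dominant action from neighbor to neighbor is familiar from the local interaction models of Ellison (1993) and Morris (2000). The observation made here is that one such circle, viewed as a realization of the random matching, does all of the work.

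Two further results accompany the proof. The first is Ellison's converse that, under fictitious play, a population which starts at a risk dominant equilibrium never has two learners deviating at once. I derive it from a single inequality between integers. The second concerns the matching. Ellison states only that any two players meet with probability bounded away from zero, although his proof prescribes many meetings at once. I show that the stated condition is enough when pairings are i.i.d., but not when they may depend arbitrarily on history.

[1] See Fudenberg and Kreps (1993). For later work see Fudenberg and Takahashi (2011) on learning from one's own matches, Schipper (2022) on the incentive to teach, and Funai (2023) on learning in the presence of committed players.

## 2. MODEL

There are $N$ players, with $N$ even. In each period $t=1,2,\ldots$ they are divided at random into pairs to play the game below, where $a>d$, $b>c$, and $a>b$.

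| | $A$ | $B$ |
|---|---|---|
| $A$ | $a,a$ | $c,d$ |
| $B$ | $d,c$ | $b,b$ |

Put $\mu=(b-c)/(a-d+b-c)$. The unique best response is $A$ if the opponent plays $A$ with probability above $\mu$, and $B$ if he does so with probability below $\mu$. The efficient equilibrium $(A,A)$ is risk dominant when $\mu<1/2$.

A division of the whole population into pairs will be called a *pairing*. The distribution of the period $t$ pairing may depend on events before $t$. The matching has *full support* if every pairing has positive probability at every history, as is the case with uniform matching.

Matching is anonymous, and player $i$'s history $h_i^t$ records only the actions taken in his own matches before period $t$. A belief function $\eta_i$ turns this history into a forecast of his next opponent's action. I refer to the number $\eta_i(h_i^t)(A)$ as his *belief*. Players $1,\ldots,N-1$ are myopic: they play best responses to their beliefs, breaking ties in any way. Player $N$ is rational. He knows their rules and maximizes the expected discounted average of his payoffs, with discount factor $\delta$.

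## 3. CONTAGION AROUND A CIRCLE: AN EXAMPLE

Suppose that $N=8$, that $\mu<1/2$, and that each belief is the frequency of $A$ in the player's last two observations, both initially $B$. A myopic player then chooses $A$ exactly when he remembers seeing it. Let player 8 choose $A$ throughout, and let the pairings alternate as follows.

| Period | Pairs | Players choosing $A$ |
|---|---|---|
| 1 | 12, 34, 56, 78 | 8 |
| 2 | 81, 23, 45, 67 | 7, 8 |
| 3 | 12, 34, 56, 78 | 6, 7, 8, 1 |
| 4 | 81, 23, 45, 67 | 5, 6, 7, 8, 1, 2 |
| 5 | any | all |

From period 5 on the pairings no longer matter, and $A$ is the myopic choice even for player 8. With general learning rules the contagion may be much slower, but the same two pairings suffice.

## 4. THE MANIPULATION THEOREM AND A CONVERSE

### 4.1. *Assumptions on Learning*

The three assumptions are those of Ellison (1997).

Beliefs are *monotonic* if observing an action never lowers the probability assigned to it.

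They are *asymptotically majoritarian* if for each history $h_i^t$ and each $\epsilon>0$ there is a date $T$ with the following property. If $\tau\ge T$, if $h_i^\tau$ extends $h_i^t$, and if action $s$ accounts for at least half of the last $k$ observations for every positive even $k\le\tau-t$, then $\eta_i(h_i^\tau)(s)\ge 1/2-\epsilon$.

They *induce pure strategy convergence* if, starting from any history and with all $N$ players acting myopically, almost surely either everyone plays $A$ from some date on or everyone plays $B$ from some date on.

### 4.2. *The Manipulation Theorem*

PROPOSITION 1 (Ellison). *Let the matching have full support. Suppose that $\eta_1,\ldots,\eta_{N-1}$, together with some $\eta_N$, are monotonic and asymptotically majoritarian and induce pure strategy convergence, and that each myopic player's initial belief is below $\mu$. If $\mu<1/2$, there is a $\underline\delta<1$ such that playing $B$ in every period is not optimal for player $N$ when $\delta>\underline\delta$.*

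*Proof.* Seat the players in order around a circle. Consider a path of play on which player $N$ always chooses $A$ and the pairing alternates between

$$\{1,2\},\{3,4\},\ldots,\{N-1,N\}\qquad\text{and}\qquad\{N,1\},\{2,3\},\ldots,\{N-2,N-1\}.$$

(If an indifferent player randomizes, fix any action which he takes with positive probability.)

Suppose that some player chooses $A$ from date $t$ on. The next player around the circle then sees $A$ in at least half of any even number of consecutive periods from $t$ on. By asymptotic majoritarianism with $\epsilon<1/2-\mu$, his belief exceeds $\mu$ at all sufficiently late dates, so he too chooses $A$ from some date on. Going once around the circle, from player $N$ back to player $N$, we find a $T$ such that all $N$ beliefs exceed $\mu$ after period $T$.

Now let player $N$ choose $A$ for $T$ periods and respond myopically to $\eta_N$ thereafter. With positive probability the first $T$ periods follow the path above, and then by monotonicity everyone plays $A$ forever. By pure strategy convergence, play therefore settles on $A$ with some probability $q>0$ and on $B$ with probability $1-q$. Payoffs are bounded, so as $\delta\to1$ the value of this strategy tends to $qa+(1-q)b>b$. Always playing $B$ is worth exactly $b$, because monotonicity then keeps every myopic player's belief below $\mu$. QED

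*Remarks.* (1) Only the two displayed pairings need to be possible at every history. The proof thus also applies, given the assumptions on learning, to local matching in which most pairs of players can never meet.

(2) Asymptotic majoritarianism is applied along one fixed path. The proof does not use the fact that the date $T$ in its definition is the same for all continuations of a history. The original argument relies on this uniformity to keep its converts from relapsing.

### 4.3. *A Nonmanipulation Theorem*

Under standard fictitious play, player $i$ starts with nonnegative weights on $A$ and $B$, not both zero, and adds one to the weight of each action he observes. His belief is the share of the total weight which is on $A$.

The next result is part 2 of Ellison's Proposition 4, with the case $\mu=1/2$ added. His proof is a joint induction on two inequalities between order statistics. Inequality (1) below is an integer counterpart of the first, and working with integers makes the second unnecessary.

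PROPOSITION 2. *Suppose that $\mu\ge1/2$ and that the myopic players follow standard fictitious play with initial beliefs below $\mu$. Whatever the pairings and whatever player $N$ does, at most one myopic player chooses $A$ in any period.*

*Proof.* Let $y_i$ be the number of $A$'s minus the number of $B$'s which player $i$ has observed so far. His belief is a weighted average of his initial belief and the observed frequency of $A$, with positive weight on the former. Hence he can choose $A$ only if $y_i\ge1$, and it suffices to show that in every period

$$y_i+y_j\le0\quad\text{for all distinct myopic players } i,j.\tag{1}$$

This is true initially. Suppose that it is true at the start of some period. The sum $y_i+y_j$ rises only if $i$ and $j$ both see $A$, and then it rises by two. In that case they are not matched with each other, because by (1) they cannot both choose $A$. At most one of them meets player $N$, so one of them meets a third myopic player $m$ who chooses $A$. Since $y_m\ge1$, (1) gives $y_i\le-1$ and $y_j\le-1$, and the new sum is at most zero. QED

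If in addition matching is uniform, $N\ge4$, and $d\le b$, it follows that always playing $B$ is optimal. In each period player $N$ meets $A$ with probability at most $1/(N-1)<\mu$. His expected payoff is then no greater than that from choosing $B$, which is at most $b$, and always playing $B$ earns exactly $b$.[2]

[2] The restriction $d\le b$ does not appear in part 1 of Ellison's Proposition 4, but some restriction is needed. Take $N=4$, $(a,b,c,d)=(102,3,0,100)$, and initial weights $(1,1)$, so that $\mu=3/5$. Choosing $A$ in period 1 and $B$ thereafter loses 3 in period 1, gains $97/3$ in expectation in period 2, and loses nothing later. It is profitable for $\delta>9/97$.

## 5. THE ROLE OF THE MATCHING PROCESS

Say that the matching satisfies the *pairwise bound* if there is a $p>0$ such that any two players meet with probability at least $p$ at every history. This is the condition stated in Ellison's description of the model. His proof also assigns positive probability to events in which a whole group of players is matched internally, which full support guarantees and the pairwise bound does not. The next result, proved in the Appendix, shows what happens under the pairwise bound.

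PROPOSITION 3. *Replace full support in Proposition 1 by the pairwise bound, keeping the other hypotheses.*

1. *The conclusion holds if some one pairing has positive probability at every history. In particular, it holds if pairings are i.i.d.*

2. *With history dependent matching the conclusion can fail. There is an example in which always playing $B$ is optimal for every $\delta$.*

In the example one pair is drawn at random in each period. The remaining matches are arranged to scatter observations of $A$ too thinly for a contagion to start.

## 6. CONCLUSION

The manipulation theorem rests on one local fact: a majoritarian learner who sees the risk dominant action every second period eventually adopts it. A circle lets this fact be applied to each player in turn without any change in the pattern of matches. The path used is very unlikely in a large population, so the proof says little about how much patience is needed in practice. On that question the simulations in Ellison (1997) remain the better guide.

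## APPENDIX

*Proof of Proposition 3.* (1) It suffices to find a finite path of positive probability on which player $N$ always chooses $A$ and at the end of which all $N$ beliefs exceed $\mu$. The last paragraph of the proof of Proposition 1 then applies. Here I use Ellison's device of a pair of converts who sustain each other. Fix $\epsilon<1/2-\mu$, let $M$ be the pairing which is always possible, and use $M$ in every odd period.

Take a pair $\{i,j\}$ of $M$, labeled so that $i\ne N$. In even periods use any pairing of positive probability in which $N$ meets $i$. If this were continued forever then, as in Proposition 1, first $i$ and then $j$ would come to have beliefs permanently above $\mu$. Say that both do from date $t$ on. Follow this path until a date $T\ge t$ which serves for both $h_i^t$ and $h_j^t$ in the definition of asymptotic majoritarianism.

From then on their beliefs stay above $\mu$ whatever happens in even periods, since by induction each has seen $A$ in every odd period from $t$ on. The even periods can therefore be devoted to the next pair of $M$. After $N/2$ such rounds all beliefs exceed $\mu$.

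(2) Let $N=100$ and $(a,b,c,d)=(2,1,0,0)$, so that $\mu=1/3$. Let every belief be the frequency of $A$ in the player's last four observations, all initially $B$. These beliefs are monotonic and asymptotically majoritarian, and a myopic player chooses $A$ exactly when he remembers at least two $A$'s.

Call a player *active* if he is player $N$ or remembers at least two $A$'s, and *fresh* if he is not player $N$ and remembers none. As long as fresh players outnumber active players by at least two, the following *quarantine* rule is used. One pair is drawn uniformly and matched, each remaining active player is matched with a remaining fresh player, and the rest are matched arbitrarily. If the condition ever fails, matching is uniform from then on. The pairwise bound holds with $p=1/\binom{100}{2}$.

Under quarantine a player outside the drawn pair can see $A$ only if he is fresh. Consequently:

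(∗) A player who remembers two $A$'s, both seen under quarantine, saw the later one as a member of the drawn pair.

I first show that always playing $B$ is optimal. If quarantine has held in all periods before $t$, then by (∗) at most eight myopic players, and so at most nine players, are active at any date up to $t$. At most 36 players remember an $A$ at date $t$, so at least 63 are fresh. Thus quarantine never ends, whatever player $N$ does. Since he is never fresh, he meets $A$ with probability at most $1/50$ in each period. Choosing $A$ yields at most $2/50$ in expectation and choosing $B$ at most 1, while always playing $B$ yields exactly 1.

It remains to verify pure strategy convergence. Start from any history and let all players be myopic, so that unanimous play, once reached, lasts forever. In each quarantine period the drawn pair consists of two fresh players with probability at least $p$. If this happens four times in a row, then by (∗) nobody remembers two $A$'s, and everyone plays $B$. Almost surely, then, either play settles on $B$ or matching becomes uniform.

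Under uniform matching the memories form a finite Markov chain, so it suffices to exhibit a path to unanimity from each state. While exactly one player chooses $A$, match that player with someone not yet used for this purpose. After four such periods nobody would remember two $A$'s, so we reach a period in which either nobody or at least two players choose $A$. In the first case we are done. In the second, match two of them with each other for four periods, then seat them side by side on a circle and alternate its two pairings. Each of the two always remembers at least two $A$'s and so chooses $A$ forever. As in the proof of Proposition 1, $A$ then spreads around the circle. QED

## REFERENCES

Ellison, G. (1993). "Learning, Local Interaction, and Coordination," *Econometrica* **61**, 1047–1071.

Ellison, G. (1997). "Learning from Personal Experience: One Rational Guy and the Justification of Myopia," *Games Econ. Behav.* **19**, 180–210.

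Fudenberg, D., and Kreps, D. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

Fudenberg, D., and Takahashi, S. (2011). "Heterogeneous Beliefs and Local Information in Stochastic Fictitious Play," *Games Econ. Behav.* **71**, 100–120.

Funai, N. (2023). "Stochastic Adaptive Learning with Committed Players in Games with Strict Nash Equilibria," Shiga University Discussion Paper E-29.

Morris, S. (2000). "Contagion," *Rev. Econ. Studies* **67**, 57–78.

Schipper, B. C. (2022). "Strategic Teaching and Learning in Games," *Amer. Econ. J.: Microeconomics* **14**(3), 321–352.
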